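# GENERATING SETS FOR WEAK SHARP MINIMA ON RIEMANNIAN MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Mordukhovich, Wang, and Yao characterized global weak sharp minima of convex problems with closed solution sets on complete finite-dimensional Riemannian manifolds by first-order conditions imposed at every solution. We show that their two strongest conditions need only be imposed on a *generating* subset of the solution set, with no loss in the modulus and no restriction on curvature. Any subset whose convex hull is the solution set is generating. So is a single point when the solution set is a totally geodesic submanifold without boundary. For compact solution sets in Euclidean spaces, hyperbolic spaces, and Hadamard surfaces, generating sets are the only subsets that permit this reduction for all cost functions. If the solution set contains no complete geodesic, its extreme points suffice on surfaces, in constant curvature, and for generic metrics. They do not suffice in general: we construct a counterexample on a small perturbation of hyperbolic 3-space.

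**Key words.** Weak sharp minima, Riemannian manifolds, Hadamard manifolds, Convexity, Parallel transport, Extreme points

**AMS subject classifications.** Primary 49J52; Secondary 90C31, 53C20

## 1. Introduction

The solution set $\bar S$ of the problem of minimizing $f$ over $S$ consists of *weak sharp minima* with modulus $\alpha>0$ if $f-\min_S f\ge\alpha d_{\bar S}$ on $S$. The convex theory in linear spaces is due to Burke and Ferris [5] and Burke and Deng [3]. On manifolds this property underlies finite termination of proximal methods [2] and linear convergence of subgradient methods [11], so one would like to verify it from as little information as possible.

The Riemannian theory begins with Li, Mordukhovich, Wang, and Yao [10]. Under a qualification condition, their main result [10, Theorem 4.6] characterizes global weak sharp minima of convex problems by primal and dual conditions at *every* point of $\bar S$. On Hadamard manifolds they add the conditions

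$$\alpha\mathbb B_z\cap N_{\bar S}(z)\subset\operatorname{cl}\big(\partial f(z)+N_S(z)\big),\qquad f'(z;\cdot)\ge\alpha d_{T_z\bar S}\ \text{ on }T_zS, \tag{1.1}$$

which are pointwise stronger and are again required for all $z\in\bar S$ [10, Theorem 5.5]. Karkhaneei and Mahdavi-Amiri [9] later showed that conditions of type (1.1) are necessary regardless of curvature, even for nonconvex problems. Recent criteria in geodesic spaces [7] use slopes at points outside $\bar S$ instead.

In linear spaces one need not inspect all of $\bar S$. Zheng and Ng [16] reduce global error bounds to *recession cores*. Hu [8] reduces them to subsets with a segment extension property and, in Euclidean space, to extreme points. These reductions rest on affine minorants and convex half-spaces, which a curved manifold generally lacks. We know of no Riemannian counterpart.

The *goal of this paper* is to establish such a reduction and to find its limits. We call $E\subset\bar S$ *generating* if all unit normals of $\bar S$ can be obtained from those at points of $E$ by repeatedly taking limits and parallel transports along geodesics of $\bar S$ orthogonal to the normal. This notion depends on $\bar S$ but not on $f$. Under the standing convexity assumptions of [10], we prove the following.

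- On every complete finite-dimensional manifold, either condition in (1.1), imposed only on a generating set, implies global weak sharpness with the same modulus. The converse needs the qualification condition only on that set, and needs none if the conditions are written for $f+\delta_S$ (Theorem 4.2). Theorem 3.4 supplies generating sets, which may be finite or even singletons.
- For compact solution sets in Hadamard manifolds of constant curvature or of dimension two, no other subsets work for all cost functions (Theorem 5.1).
- For a compact solution set in any Hadamard manifold and any $\delta>0$, it suffices to inspect the points that are not midpoints of segments of length $2\delta$ in $\bar S$. The limiting statement, for extreme points, is *false* (Theorem 5.3). It is true on surfaces, in constant curvature, and for generic metrics.

The case $E=\bar S$ of Theorem 4.2 follows by combining the arguments of [9] and [10]. What is new is the passage to smaller sets.

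Our main tool is the parallel transport of subgradients. Its linear prototype is in [4], and solution sets of smooth Riemannian problems are described through gradients in [1]. The closest geometric result is the key lemma of Lytchak and Petrunin [12], which builds on [13]: tangent cones of a closed convex set are parallel along the interior of any geodesic in the set. We use a dual version that includes the endpoints of the geodesic.

Section 2 collects preliminaries, and Section 3 treats transport and generating sets. Section 4 proves the main characterization. Section 5 examines its optimality on Hadamard manifolds. Section 6 gives examples and a curvature obstruction to weak sharpness, and Section 7 lists open questions.

## 2. Some preliminaries

Throughout, $M$ is a smooth, complete, connected Riemannian manifold of finite dimension $m$; see [6] for background. Geodesics need not be minimizing. We write $\mathbb B_x$ for the closed unit ball of $T_xM$, $\mathbf B(x,r)$ for an open metric ball, and $\iota(x)$ for the injectivity radius, which is positive and continuous. For a unit vector $\tau$, the *Jacobi operator* $R_\tau$ is the self-adjoint operator with $R_\tau\tau=0$ such that $\langle R_\tau v,v\rangle$ is the sectional curvature of $\operatorname{span}\{\tau,v\}$ for unit $v\perp\tau$.

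We use the convexity notions of [10]. A nonempty set $D$ is *weakly convex* if any two of its points are joined by a minimizing geodesic of $M$ lying in $D$. A function $h:M\to(-\infty,\infty]$ is *convex* if $\operatorname{dom}h$ is weakly convex and $h$ is convex along every geodesic in $\operatorname{dom}h$. Lower semicontinuity is not assumed.

For $x\in\operatorname{dom}h$, the *subdifferential* $\partial h(x)$ is the closed convex set of all $w\in T_xM$ such that
$$h(\gamma(1))\ge h(x)+\langle w,\gamma'(0)\rangle$$
for every geodesic $\gamma:[0,1]\to\operatorname{dom}h$ starting at $x$. If $y\in\operatorname{dom}h$ and $d(x,y)<\iota(x)$, the unique minimizing geodesic from $x$ to $y$ lies in $\operatorname{dom}h$. Hence the quotient in
$$h'(x;v):=\lim_{t\downarrow0}\frac{h(\exp_x tv)-h(x)}{t}\in[-\infty,\infty]$$
is monotone for small $t$, and the limit exists.

Let $D$ be weakly convex, with indicator function $\delta_D$ and distance function $d_D$. For $x\in D$ put $N_D(x):=\partial\delta_D(x)$ and $T_xD:=N_D(x)^\circ$. Then $T_xD$ is the closure of the cone of initial velocities of geodesics in $D$ starting at $x$, and thus the closure of the tangent cone used in [10]; see [10, Proposition 3.5]. Duality of cones gives
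$$d_{T_xD}(v)=\max\{\langle w,v\rangle\mid w\in\mathbb B_x\cap N_D(x)\}. \tag{2.1}$$

The next two lemmas are known in substance; compare [10, Propositions 3.4 and 3.8] and [9, Theorem 4.1].

**LEMMA 2.1. (Local descriptions of subgradients.)** *Let $h$ be convex, $x\in\operatorname{dom}h$, and $w\in T_xM$. The following are equivalent:*

(a) $w\in\partial h(x)$.

(b) $h(y)\ge h(x)+\langle w,\exp_x^{-1}y\rangle$ *for all* $y\in\mathbf B(x,\iota(x))$.

(c) *There is a smooth function $\ell$ near $x$ with $\operatorname{grad}\ell(x)=w$ such that $h-\ell$ has a local minimum at $x$.*

(d) $h'(x;v)\ge\langle w,v\rangle$ *for all* $v\in T_xM$.

*Proof.* Weak convexity of the domain gives (a)⇒(b). For (b)⇒(c), take $\ell=\langle w,\exp_x^{-1}(\cdot)\rangle$. Taking difference quotients gives (c)⇒(d), and convexity along geodesics gives (d)⇒(a). □

**LEMMA 2.2. (Normals and distance.)** *Let $C$ be closed and weakly convex, and let $z\in C$.*

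(i) *If $z$ is a nearest point of $C$ to $x\notin C$ and $\gamma$ is a unit-speed minimizing geodesic from $z$ to $x$, then $\gamma'(0)\in N_C(z)$.*

(ii) *For $w\in\mathbb B_z\cap N_C(z)$ and $v\in T_zM$ we have $\liminf_{t\downarrow0}d_C(\exp_z tv)/t\ge\langle w,v\rangle$.*

*Proof.* (i) For small $t>0$, the point $z$ is also nearest to $\gamma(t)$. Apply Lemma 2.1(c) to $\delta_C$ and $\ell=-d(\gamma(t),\cdot)$.

(ii) Let $y_t\in C$ be nearest to $x_t=\exp_z tv$. Then $y_t\to z$, so $\langle w,\exp_z^{-1}y_t\rangle\le0$ for small $t$. The Lipschitz constant of $\exp_z^{-1}$ on $\mathbf B(z,r)$ tends to $1$ as $r\downarrow0$. Therefore
$$t\langle w,v\rangle\le\|\exp_z^{-1}x_t-\exp_z^{-1}y_t\|\le(1+o(1))\,d_C(x_t).\qquad\square$$

## 3. Auxiliary results on transport and generating sets

For interior points of the geodesic and lower semicontinuous $h$, the next proposition is a dual form of [12, Key Lemma 2.1] applied to the epigraph. The idea of recovering parallel transport by subdivision is also used there.

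**PROPOSITION 3.1. (Transport of subgradients.)** *Let a convex function $h$ be finite and constant along a unit-speed geodesic $\gamma:[0,T]\to M$, where $T>0$. Identify the tangent spaces along $\gamma$ by parallel transport, and put $Z(t):=\partial h(\gamma(t))\cap\gamma'(t)^\perp$. Then:*

(i) *$Z(t)$ is independent of $t\in[0,T]$, and it equals $\partial h(\gamma(t))$ for $0<t<T$.*

(ii) *$e^{\lambda R_{\gamma'(s)}}Z(s)\subset Z(s)$ for all $s\in[0,T]$ and $\lambda\ge0$.*

*Proof.* Let $\rho>0$ be a lower bound for $\iota$ along $\gamma$. Take $s,t\in[0,T]$ with $|t-s|<\rho$, put $x=\gamma(s)$, and let $w\in Z(s)$. The function $\ell=\langle w,\exp_x^{-1}(\cdot)\rangle$ is smooth on $\mathbf B(x,\rho)$, and $\ell\circ\gamma$ vanishes for parameters within $\rho$ of $s$.

By Lemma 2.1(b) we have $h-\ell\ge h(x)$ on this ball, with equality at $\gamma(t)$. Lemma 2.1(c) gives $\operatorname{grad}\ell(\gamma(t))\in\partial h(\gamma(t))$, and this gradient is orthogonal to $\gamma'(t)$. Thus
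$$\Lambda_{s,t}Z(s)\subset Z(t),$$
where $\Lambda_{s,t}$ is the inverse adjoint of $(d\exp_x)_{(t-s)\gamma'(s)}$. The Taylor expansion of Jacobi fields [6, Chapter 5] shows that this differential is $I-\frac16(t-s)^2R_{\gamma'(s)}+O(|t-s|^3)$. Hence, uniformly in $s$ and $t$,
$$\Lambda_{s,t}=I+\tfrac16(t-s)^2R_{\gamma'(s)}+O(|t-s|^3). \tag{3.1}$$

For arbitrary $s,t\in[0,T]$, divide the interval between them into $n$ equal parts. The product of the corresponding $n$ operators maps $Z(s)$ into $Z(t)$, and by (3.1) it equals $I+O(1/n)$. Since $Z(t)$ is closed, $Z(s)\subset Z(t)$, and equality follows by symmetry. For $0<t<T$, the subgradient inequality in both directions along $\gamma$ gives $\partial h(\gamma(t))\subset\gamma'(t)^\perp$. This proves (i).

For (ii) and large $n$, choose $t_n\in[0,T]$ with $(t_n-s)^2=6\lambda/n$. By (i), $\Lambda_{s,t_n}$ maps $Z(s)$ into itself. By (3.1), its $n$th power tends to $e^{\lambda R_{\gamma'(s)}}$. □

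For the rest of this section, $C$ is a closed weakly convex set. A set $\mathcal G$ of pairs $(z,v)$, with $z\in C$ and $v\in T_zM$ a unit vector, is *saturated* if it has the following property. Whenever $\gamma:[0,T]\to C$ is a geodesic, $(\gamma(0),v)\in\mathcal G$, and $v\perp\gamma'(0)$, the parallel transport of $v$ to $\gamma(T)$ also belongs to $\mathcal G$. The *unit normal bundle* of $C$ is
$$\mathcal N:=\{(z,v)\mid z\in C,\ v\in N_C(z),\ \|v\|=1\}.$$

**LEMMA 3.2. (Unit subgradients form a closed saturated set.)** *If $h$ is convex, and finite and constant on $C$, then*
$$\mathcal G_h:=\{(z,v)\mid z\in C,\ v\in\partial h(z),\ \|v\|=1\}$$
*is saturated, closed in $TM$, and contained in $\mathcal N$. In particular, $\mathcal N=\mathcal G_{\delta_C}$ is closed and saturated.*

*Proof.* Saturation is Proposition 3.1(i). Closedness follows by passing to the limit in Lemma 2.1(b), since $h$ is constant on the closed set $C$. The inclusion follows from the subgradient inequality along geodesics in $C$. □

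**DEFINITION 3.3. (Generating sets.)** *For $E\subset C$, let $[E]$ be the smallest closed saturated set containing all $(e,v)\in\mathcal N$ with $e\in E$. We say that $E$ is* GENERATING *for $C$ if $[E]=\mathcal N$.*

The set $C$ itself is generating. Since $\mathcal N$ is separable, there is always a countable generating set.

Let $\operatorname{co}E$ be the smallest subset of $C$ that contains $E$ and contains every geodesic segment of $C$ whose endpoints it contains. On a Hadamard manifold this is the usual convex hull, without closure. For $\delta>0$, call $z\in C$ *$\delta$-extreme* if there is no unit-speed geodesic $\gamma:[-\delta,\delta]\to C$ with $\gamma(0)=z$. Call it *extreme* if it is $\delta$-extreme for every $\delta>0$.

The *rank* of $z$ is the dimension of the largest linear subspace of $T_zC$, that is, $m-\dim\operatorname{span}N_C(z)$. Lytchak and Petrunin [12, Proposition 1.5] proved that for a dense $G_\delta$ set of smooth metrics in the $C^2$ topology, every nonextreme point of every closed convex set has rank $1$ or $m$. We call these metrics *generic*. The result applies to $C$ after intersecting it with a small closed ball.

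**THEOREM 3.4. (Sufficient conditions for a generating set.)** *A set $E\subset C$ is generating in each of the following cases.*

(a) *Every point of $C\setminus\operatorname{co}E$ is an interior point of a geodesic segment in $C$ starting in $\operatorname{co}E$. In particular, this holds if $\operatorname{co}E=C$.*

(b) *$C$ is a totally geodesic submanifold without boundary, and $E\ne\emptyset$.*

(c) *$E$ is the set of $\delta$-extreme points for some $\delta>0$, the set $C$ is compact, and some continuous $\varphi:C\to\mathbb R$ is strictly convex along all nonconstant geodesics in $C$. On a Hadamard manifold one may take $\varphi=d^2(o,\cdot)$ for any point $o$.*

(d) *$E$ is the set of extreme points, there is no nonconstant geodesic $\mathbb R\to C$, and $M$ has dimension two, a generic metric, or constant curvature.*

*Proof.* Let $\widehat E\supset E$ be the set of points of $C$ all of whose unit normals belong to $[E]$. We must show that $\widehat E=C$. For every geodesic $\gamma:[0,T]\to C$,
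$$\gamma(0)\in\widehat E\ \Longrightarrow\ \gamma(t)\in\widehat E\quad\text{for }0<t<T. \tag{3.2}$$
Indeed, apply Proposition 3.1 to $\delta_C$. A unit normal at $\gamma(t)$ is orthogonal to $\gamma$, and its transport to $\gamma(0)$ is a normal there. That normal belongs to $[E]$, and saturation carries it back to $\gamma(t)$.

(a) By (3.2), $\widehat E$ contains $\operatorname{co}E$. A second application of (3.2) gives $\widehat E=C$.

(b) Every point of $C$ is joined to a given $e\in E$ by a geodesic in $C$, which can be prolonged in $C$. So (a) applies.

(c) The unit-speed geodesics $\gamma:[-\delta,\delta]\to C$ form a compact family. Hence there is $c>0$ such that all of them satisfy
$$\max\{\varphi(\gamma(-\delta)),\varphi(\gamma(\delta))\}\ge\varphi(\gamma(0))+c.$$
Each point of $C\setminus\widehat E$ is the midpoint of such a geodesic, and by (3.2) neither endpoint lies in $\widehat E$. If $C\setminus\widehat E$ were nonempty, $\varphi$ would be unbounded on it, which is impossible.

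(d) Let $z$ be nonextreme. Since $C$ is closed and contains no complete geodesic, $z$ is an interior point of a unit-speed geodesic $\gamma:[0,T]\to C$ that cannot be prolonged in $C$ beyond $e:=\gamma(0)$.

Suppose first that $m=2$ or that the metric is generic. Then $z$ has rank $1$ or $m$. If the rank is $m$, there are no unit normals at $z$, so $z\in\widehat E$. If it is $1$, Proposition 3.1 gives $\operatorname{span}N_C(e)\supset\gamma'(0)^\perp$. A nonconstant geodesic of $C$ with $e$ in its interior would be orthogonal to $N_C(e)$, and would therefore prolong $\gamma$. Thus $e$ is extreme, and $z\in\widehat E$ by (3.2).

Suppose now that the curvature is constant. Cartesian, gnomonic, or Klein coordinates turn geodesics locally into straight lines and $C$ locally into a Euclidean convex set. For $x\in C$, the vectors $v$ with $\exp_x tv\in C$ for all small $|t|$ thus form a linear space. Its dimension $k(x)$ is that of the face having $x$ in its relative interior. By the facial structure of convex sets [14, Section 18], $k\circ\gamma$ is locally constant, hence constant, on $(0,T)$.

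Since $\gamma$ cannot be prolonged, $e$ lies in the relative boundary of the face of $\gamma(t)$ for small $t>0$. Therefore $k(e)<k(z)$. The points with $k=0$ are extreme, so induction on $k$ and (3.2) give $\widehat E=C$. □

## 4. Weak sharp minima on Riemannian manifolds

Consider the problem
$$\text{minimize } f(x)\quad\text{subject to } x\in S. \tag{4.1}$$
We keep the *standing assumptions* of [10]: $f$ is convex, the sets $S$ and $S\cap\operatorname{dom}f$ are weakly convex, and the solution set $\bar S$ is nonempty and closed. Then $f_0:=f+\delta_S$ is convex and $\bar S$ is weakly convex. Let $f_*$ be the optimal value.

**DEFINITION 4.1. (Weak sharp minima and qualification, after [10].)** *The set $\bar S$ is a set of* GLOBAL WEAK SHARP MINIMA *with modulus $\alpha>0$ if*
$$f(x)\ge f_*+\alpha d_{\bar S}(x) \tag{4.2}$$
*for all $x\in S$. A point $z\in\bar S$ is a* LOCAL WEAK SHARP MINIMIZER *with modulus $\alpha$ if (4.2) holds for all $x\in S$ near $z$. The* MILD QUALIFICATION CONDITION *(MQC) holds at $z$ if $\partial f_0(z)=\operatorname{cl}(\partial f(z)+N_S(z))$.*

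**THEOREM 4.2. (Characterizations of global weak sharp minima on a generating set.)** *Let the standing assumptions hold, let $E$ be generating for $\bar S$, and let $\alpha>0$. The following assertions are equivalent:*

(i) *$\bar S$ is a set of global weak sharp minima with modulus $\alpha$.*

(ii) *Every $e\in E$ is a local weak sharp minimizer with modulus $\alpha$.*

(iii) *$f_0'(e;v)\ge\alpha d_{T_e\bar S}(v)$ for all $e\in E$ and $v\in T_eM$.*

(iv) *$\alpha\mathbb B_e\cap N_{\bar S}(e)\subset\partial f_0(e)$ for all $e\in E$.*

*Each of the next two assertions implies* (i)–(iv). *If the MQC holds at the points of $E$, all six are equivalent.*

(v) *$\alpha\mathbb B_e\cap N_{\bar S}(e)\subset\operatorname{cl}(\partial f(e)+N_S(e))$ for all $e\in E$.*

(vi) *$f'(e;v)\ge\alpha d_{T_e\bar S}(v)$ for all $e\in E$ and $v\in T_eS$.*

*Proof.* Implication (i)⇒(ii) is immediate. If $e$ is a local weak sharp minimizer with modulus $\alpha$, Lemma 2.2(ii) gives $f_0'(e;v)\ge\alpha\langle w,v\rangle$ for all $w\in\mathbb B_e\cap N_{\bar S}(e)$. By (2.1), this proves (ii)⇒(iii). Formula (2.1) and Lemma 2.1(d) also give (iii)⇔(iv).

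Assume (iv), and apply Lemma 3.2 with $C=\bar S$ and $h=f_0/\alpha$. The set $\mathcal G_h$ is closed and saturated, and it contains all unit normals at points of $E$. Hence it contains $[E]=\mathcal N$, that is,
$$\alpha v\in\partial f_0(z)\quad\text{for all }z\in\bar S\text{ and all unit }v\in N_{\bar S}(z). \tag{4.3}$$
Let $x\in\operatorname{dom}f_0\setminus\bar S$, and let $z\in\bar S$ be nearest to $x$. Choose a unit-speed minimizing geodesic $\gamma$ from $z$ to $x$ in $\operatorname{dom}f_0$. By Lemma 2.2(i) and (4.3), $\alpha\gamma'(0)\in\partial f_0(z)$. Consequently
$$f(x)-f_*\ge\langle\alpha\gamma'(0),d(z,x)\gamma'(0)\rangle=\alpha d_{\bar S}(x).$$
Inequality (4.2) is trivial at the remaining points of $S$, so (i) holds.

For $v\in T_eS$ and $w\in\partial f(e)+N_S(e)$ we have $\langle w,v\rangle\le f'(e;v)$. This persists for $w$ in the closure, so (2.1) gives (v)⇒(vi). If $f_0'(e;v)<\infty$, then $\exp_e tv\in\operatorname{dom}f_0$ for small $t\ge0$. Hence $v\in T_eS$ and $f_0'(e;v)=f'(e;v)$, which proves (vi)⇒(iii). Finally, (iv) and (v) coincide under the MQC on $E$. □

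The theorem yields a formula for the best modulus. It also gives a case in which local weak sharpness implies global weak sharpness, whereas [10, Corollary 4.11] reaches only bounded sets. For $z\in\bar S$ put
$$\mu(z):=\sup\{\alpha\ge0\mid\alpha\mathbb B_z\cap N_{\bar S}(z)\subset\partial f_0(z)\}.$$

**COROLLARY 4.3. (The best modulus.)** *Under the standing assumptions, every generating set $E$ of $\bar S$ satisfies*
$$\inf_{x\in S\setminus\bar S}\frac{f(x)-f_*}{d_{\bar S}(x)}=\inf_{e\in E}\mu(e).$$
*If $E$ is also compact and consists of local weak sharp minimizers, then $\bar S$ is a set of global weak sharp minima, even when $\bar S$ is unbounded.*

*Proof.* The formula is (i)⇔(iv). For the second assertion, cover $E$ by finitely many open balls on each of which (4.2) holds with some modulus. Then apply (ii)⇒(i) with the smallest of these moduli. □

## 5. Optimality on Hadamard manifolds

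In this section $S=M$ is a Hadamard manifold. Then $d_C$, and hence $d_C^2$, is convex for every convex set $C$ [10, Lemma 5.2].

Call $E\subset C$ a *test set* for $C$ if condition (iv) of Theorem 4.2 on $E$ implies (i), for every $\alpha>0$ and every convex $f:M\to\mathbb R$ with solution set $C$.

**THEOREM 5.1. (Description of all test sets.)** *Let $M$ be a Hadamard manifold of constant curvature or of dimension two, and let $C\subset M$ be nonempty, compact, and convex. A subset of $C$ is a test set if and only if it is generating.*

*Proof.* Generating sets are test sets by Theorem 4.2. Conversely, let $E$ be a test set. For $(z,v)\in\mathcal N$ put
$$H(z,v):=\exp_z\{u\mid\langle u,v\rangle\le0\}\supset C.$$
In the manifolds considered, this is a closed convex half-space. Its boundary is totally geodesic, so its outer unit normal is parallel. Define
$$\varphi:=\sup_{(z,v)\in[E]}d_{H(z,v)},\qquad f:=\varphi+d_C^2,$$
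with $\varphi=0$ if $[E]$ is empty. Then $0\le\varphi\le d_C$, and $f$ is convex with solution set $C$.

For $(z,v)\in[E]$, Lemma 2.2(ii) applied to $H(z,v)$ gives $f'(z;\cdot)\ge\langle v,\cdot\rangle$, so $v\in\partial f(z)$. Since also $0\in\partial f(z)$, condition (iv) holds on $E$ with $\alpha=1$. Therefore $f\ge d_C$.

Fix $(z_0,v_0)\in\mathcal N$ and put $x=\exp_{z_0}v_0$. Lemma 2.2(ii) gives $\varphi'(z_0;v_0)=f'(z_0;v_0)\ge1$, so $\varphi(x)\ge1$ by convexity. The set $[E]$ is compact, and $d_{H(z,v)}(x)$ is continuous in $(z,v)$. Thus some $H=H(z,v)$ with $(z,v)\in[E]$ satisfies
$$d_H(x)\ge1=d(x,z_0).$$
Since $z_0\in H$, it is a nearest point of $H$ to $x$. Hence $z_0$ lies on the boundary of $H$, and $v_0$ is the outer unit normal there. The segment from $z$ to $z_0$ lies both in $C$ and in this boundary. It is orthogonal to $v$ and transports $v$ to $v_0$. By saturation, $(z_0,v_0)\in[E]$. □

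We now show that on general Hadamard manifolds the extreme points need not form a test set. We shall build a convex surface that contains a geodesic segment through each of its points and can nevertheless be pushed outward over a disc without losing convexity. The next lemma provides its second fundamental form and the displacement.

**LEMMA 5.2. (A degenerate majorant of a Hessian.)** *On the hyperbolic plane $(\mathbb H^2,g_0)$ there are a smooth function $\psi\ge0$ and a smooth positive semidefinite symmetric 2-tensor $A$, both supported in the closed unit disc about a point $o$, such that:*

(i) *$\psi(o)>0$ and $\operatorname{Hess}\psi\le A$.*

(ii) *Every point of $\mathbb H^2$ is an interior point of a nonconstant geodesic segment $\sigma$ with $A(\sigma',\sigma')\equiv0$.*

*Proof.* Write $g_0=dr^2+\sinh^2r\,d\theta^2$ in polar coordinates about $o$. Choose a smooth $\chi:\mathbb R\to[0,1]$, not identically zero, that vanishes on $(-\infty,2]$ and near every integer and satisfies $\chi(t+1)=\chi(t)$ for $t\ge2$. For $0\le r<1$ put
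$$u=\frac1{1-r},\qquad q=\frac{\chi(u)u^2}{16},\qquad W=\exp\Big(-\frac1{16}\int_0^u\chi\Big),\qquad \psi(r)=\int_r^1W(t)\sinh t\,dt,$$
where $u,q,W$ are regarded as functions of $r$. Let $\psi=0$ for $r\ge1$. Since $W'=-qW$, for $r<1$ we have
$$\operatorname{Hess}\psi=W\big(q\sinh r\,dr^2-\cosh r\,g_0\big). \tag{5.1}$$

Let $r_k=1-1/k$ for $k\ge2$. On the annulus $r_k<r<r_{k+1}$ define $\beta\in(0,\pi/2)$ and an orthonormal frame by
$$\sin\beta=\frac{\sinh r_k}{\sinh r},\qquad \tau=\cos\beta\,\partial_r+\frac{\sin\beta}{\sinh r}\,\partial_\theta,\qquad \nu=\sin\beta\,\partial_r-\frac{\cos\beta}{\sinh r}\,\partial_\theta .$$
By Clairaut's relation, the integral curves of $\tau$ are geodesics. With $\tau^\flat,\nu^\flat$ the dual forms, set
$$A:=2qW\sinh r\;\nu^\flat\otimes\nu^\flat$$
on these annuli, and set $A:=0$ elsewhere.

We first check smoothness. The tensor $A$ vanishes near the disc $r\le1/2$ and near each circle $r=r_k$, and $\psi+\cosh r$ is constant near $o$. So only the circle $r=1$ needs attention. There is $a>0$ such that $u-k\ge a$ on the support of $q$ in the $k$th annulus. There
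$$\cos^2\beta\ge\frac{r-r_k}{\sinh1}\ge\frac{a}{u^2\sinh1}.$$
Thus on the support of $q$, each $r$-derivative of $q$, $\sin\beta$, and $\cos\beta$ is bounded by a polynomial in $u$ that does not depend on $k$. On the other hand, $W$ decays exponentially in $u$. Hence $A$, $\psi$, and all their derivatives tend to zero as $r\uparrow1$, and both are smooth.

To prove (i), note that on the $k$th annulus
$$\cos^2\beta\le2\log\frac{\sinh r}{\sinh r_k}\le2(r-r_k)\coth\tfrac12\le\frac5{k(k+1)} .$$
Since $u\le k+1$ and $k\ge2$, we get $q\cos^2\beta\le1/2$. From $dr=\cos\beta\,\tau^\flat+\sin\beta\,\nu^\flat$ it follows that
$$q\,dr^2\le g_0+2q\,\nu^\flat\otimes\nu^\flat .$$
Now (5.1) yields $\operatorname{Hess}\psi\le W(\sinh r-\cosh r)g_0+A\le A$. Outside the annuli we have $q=0$ or $r\ge1$, and the inequality is clear.

For (ii), use the integral curves of $\tau$ at points of the annuli. Near any other point with $r<1$, the tensor $A$ vanishes. At a point with $r\ge1$, the geodesic tangent to the circle about $o$ stays in $\{r\ge1\}$, where $A=0$. □

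**THEOREM 5.3. (Extreme points do not suffice.)** *There are a three-dimensional Hadamard manifold $M$ and a convex function $f:M\to\mathbb R$ with compact solution set $C$ such that:*

(i) *Every point in the closure of the set of extreme points of $C$ is a local weak sharp minimizer with modulus $1$.*

(ii) *Some point of $C$ is not a local weak sharp minimizer with any modulus.*

*The metric can be chosen equal to the hyperbolic metric outside a compact set and arbitrarily $C^\infty$-close to it.*

*Proof.* Take $\psi$ and $A$ from Lemma 5.2, and a smooth compactly supported $\eta:\mathbb R\to\mathbb R$ with $\eta(s)=s$ on $[-1,1]$. On $M=\mathbb H^2\times\mathbb R$ consider
$$g=ds^2+g_s,\qquad g_s=\cosh^2s\;g_0+2\varepsilon\eta(s)A .$$
For $\varepsilon=0$ this is hyperbolic 3-space. The perturbation has compact support, so for small $\varepsilon>0$ the metric is complete and negatively curved.

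*Step 1: two convex sets.* We claim that for small $\varepsilon$ the set $\{s\le\varepsilon\phi\}$ is convex, both for $\phi=0$ and for $\phi=\psi$. In either case $\phi\ge0$ and $\operatorname{Hess}_{g_0}\phi\le A$. Put
$$U=s-\varepsilon\phi,\qquad B_s=\tfrac12\partial_sg_s=\sinh s\cosh s\;g_0+\varepsilon\eta'(s)A,\qquad L_s=g_s^{-1}B_s .$$
For $X$ tangent to $\mathbb H^2$ we have $\nabla_X\partial_s=L_sX$, and $\nabla_{\partial_s}\partial_s=0$. A nonzero vector in $\ker dU$ has the form $Y=X+\varepsilon\,d\phi(X)\partial_s$ with $X\ne0$. For such a vector,
$$\operatorname{Hess}_gU(Y,Y)=B_s(X,X)-\varepsilon\operatorname{Hess}_{g_s}\phi(X,X)+2\varepsilon^2d\phi(X)\,d\phi(L_sX). \tag{5.2}$$

Below, norms refer to $g_0$, and $c$ denotes constants independent of the point and of small $\varepsilon$. For $s>0$,
$$B_s\ge(1-c\varepsilon)s\,g_0+\varepsilon A,\qquad |\operatorname{Hess}_{g_s}\phi-\operatorname{Hess}_{g_0}\phi|\le c\varepsilon s,\qquad |L_s|\le c(s+\varepsilon).$$
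The first estimate uses $|\eta'(s)-1|\le cs$. The second holds because $g_s/\cosh^2s$ has the same connection as $g_s$ and differs from $g_0$ by at most $c\varepsilon\min\{s,1\}$ in the $C^1$ norm. The third follows from $L_s=(\tanh s)I+O(\varepsilon)$.

Since $\phi$ is nonnegative and has bounded Hessian, Taylor's formula along geodesics gives $|d\phi|^2\le c\phi$. On $\{U>0\}$ we have $s>\varepsilon\phi\ge0$, and hence $|d\phi|^2\le c\min\{1,s/\varepsilon\}$. The last term of (5.2) is therefore at most $c\varepsilon^2s|X|^2$ in absolute value. So on $\{U>0\}$,
$$\operatorname{Hess}_gU(Y,Y)\ge(1-c\varepsilon)s|X|^2+\varepsilon\,(A-\operatorname{Hess}_{g_0}\phi)(X,X)>0 .$$
Thus $U$ has no positive interior maximum along a nonconstant geodesic. This proves the claim.

*Step 2: the function.* Fix such an $\varepsilon$. Let $K$ be a closed metric ball whose interior contains the compact set $Q=\{r\le1,\ 0\le s\le\varepsilon\psi\}$. Define
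$$C=K\cap\{s\le0\},\qquad C^+=K\cap\{s\le\varepsilon\psi\},\qquad f=d_{C^+}+d_C^2 .$$
Both sets are compact and convex, with $C\subset C^+$ and $C^+\setminus C\subset Q$. Hence $f$ is convex with solution set $C$.

*Step 3: proof of* (i) *and* (ii). The surface $\{s=0\}$ has induced metric $g_0$ and second fundamental form $\varepsilon A$. By the Gauss formula, the segments in Lemma 5.2(ii) are geodesics of $M$. So no point of $C$ in the interior of $K$ is extreme. The extreme points and their limits thus lie on the boundary sphere of $K$.

Let $e\in C$ lie on this sphere. Then $e\notin Q$. For $x$ near $e$, the nearest point of $C^+$ to $x$ lies outside $Q$, and hence in $C$. Thus $f(x)\ge d_{C^+}(x)=d_C(x)$, which proves (i).

The point $(o,0)\in C$ is interior to $C^+$. For small $s>0$ we therefore have $d_C(o,s)=s$ and $f(o,s)=s^2$. This proves (ii). □

**REMARK 5.4. (Limits of Theorem 3.4.)** By Theorem 5.3, "$\delta$-extreme" cannot be replaced by "extreme" in Theorem 3.4(c), and the assumption on $M$ cannot be dropped from Theorem 3.4(d).

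Nor can $\operatorname{co}E$ be replaced by its closure in Theorem 3.4(a). Indeed, let $C'$ be the closed convex hull of the extreme points of the set $C$ above. Among the maximizers of $d_{C'}$ on $C$, one farthest from a fixed point is extreme. Hence the maximum is zero, and $C'=C$.

## 6. Examples and applications

The first example shows why Theorem 4.2 uses the conditions (1.1) rather than those of [10, Theorem 4.6].

**EXAMPLE 6.1. (The weaker conditions cannot be restricted.)** Let $S=M=\mathbb R^2$, let $C$ be the nonpositive quadrant, and put $f(x)=\max\{0,x_1+x_2\}+d_C^2(x)$. Then $\bar S=C$, and $\{0\}$ is generating by Theorem 3.4(a). Since $\partial f(0)=\{(t,t)\mid0\le t\le1\}$, we have
$$\mathbb B_0\subset\partial f(0)+T_0\bar S\qquad\text{and}\qquad f'(0;v)\ge\|v\|\ \text{ for }v\in N_{\bar S}(0).$$
So conditions (ii) and (vi) of [10, Theorem 4.6] hold at the origin with $\alpha=1$. Yet $f(-1,t)=t^2$ for $0\le t\le1$, and the minima are not weak sharp.

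**EXAMPLE 6.2. (A global error bound from one tangent space.)** Let $M$ be a Hadamard manifold and $e\in M$. Let $K_1,\dots,K_n\subset T_eM$ be closed convex cones whose images $C_i=\exp_eK_i$ are convex. Put $K=\bigcap_iK_i$, $C=\bigcap_iC_i=\exp_eK$, and $f=\max_id_{C_i}$.

The set $C$ is a union of geodesic rays from $e$ (or is $\{e\}$), so $\{e\}$ is generating by Theorem 3.4(a). We have $T_eC=K$ and $d_{C_i}'(e;v)=d_{K_i}(v)$. Here "$\ge$" follows from Lemma 2.2(ii), and "$\le$" from $d(\exp_etv,\exp_etu)=t\|v-u\|+o(t)$. Theorem 4.2 gives
$$\max_id_{C_i}\ge\alpha d_C\ \text{ on }M\quad\Longleftrightarrow\quad\max_id_{K_i}\ge\alpha d_K\ \text{ on }T_eM .$$
In particular, finitely many complete connected totally geodesic submanifolds through $e$ satisfy a global error bound. Its best constant is that of their tangent spaces at $e$.

Proposition 3.1(ii) also restricts the shape of a weak sharp solution set.

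**THEOREM 6.3. (A curvature obstruction.)** *Under the standing assumptions, let $z\in\operatorname{int}(\operatorname{dom}f)$ be an interior point of a unit-speed geodesic segment in $\bar S$, with velocity $\tau$ at $z$. Let $V\subset\tau^\perp$ be spanned by the eigenvectors of $R_\tau|_{\tau^\perp}$ with nonpositive eigenvalues. Then $\partial f(z)\subset V$. If $z$ is also a local weak sharp minimizer, then*
$$T_zS\cap V^\perp\subset T_z\bar S .$$
*In that case $T_z\bar S=T_zS$ whenever all planes containing $\tau$ have positive sectional curvature.*

*Proof.* At an interior point of the domain, $\partial f(z)$ is nonempty and compact, with support function $f'(z;\cdot)$; see [15] and [10, Section 3]. By Proposition 3.1, it lies in $\tau^\perp$ and is invariant under $e^{\lambda R_\tau}$ for all $\lambda\ge0$. Boundedness forces $\partial f(z)\subset V$.

Suppose $z$ is a local weak sharp minimizer with modulus $\alpha$. Lemma 2.2(ii) and (2.1) give $f'(z;v)\ge\alpha d_{T_z\bar S}(v)$ for initial velocities $v$ of geodesics in $S$. By continuity this holds on $T_zS$. The left-hand side vanishes for $v\perp V$, which proves the inclusion. Under the positivity assumption, $V=\{0\}$. □

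This explains the first half of [10, Example 6.1], where an arc on the sphere fails to be weak sharp relative to an octant. The same failure occurs for *every* convex cost function that is finite near the arc and has it as solution set.

## 7. Concluding remarks

For convex problems, the best modulus of global weak sharpness is determined by first-order data on any generating subset of the solution set. The reduction is greatest when the solution set contains many geodesics, as for submanifolds, cones, and convex hulls of small sets. For generic metrics in dimension at least three, extreme points are dense in the boundary of a convex body [12, Theorem 1.1], so Theorem 3.4(d) saves little in that case.

Two questions are not settled here. The first is to describe all test sets outside the setting of Theorem 5.1. The second is whether the extreme points of a compact solution set suffice on every symmetric Hadamard manifold, in particular on the manifold of positive definite matrices. The metric in Theorem 5.3 is not symmetric, and Theorem 3.4(a)–(c) apply on those manifolds in any case.

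## REFERENCES

[1] A. Barani and S. Hosseini, *Characterization of solution sets of convex optimization problems in Riemannian manifolds*, Arch. Math., 114 (2020), pp. 215–225.

[2] G. C. Bento and J. X. da Cruz Neto, *Weak sharp minima and finite termination of the proximal point method for convex functions on Hadamard manifolds*, arXiv:1205.4763, 2012.

[3] J. V. Burke and S. Deng, *Weak sharp minima revisited, I: Basic theory*, Control Cybernet., 31 (2002), pp. 439–469.

[4] J. V. Burke and M. C. Ferris, *Characterization of solution sets of convex programs*, Oper. Res. Lett., 10 (1991), pp. 57–60.

[5] J. V. Burke and M. C. Ferris, *Weak sharp minima in mathematical programming*, SIAM J. Control Optim., 31 (1993), pp. 1340–1359.

[6] M. P. do Carmo, *Riemannian Geometry*, Birkhäuser, Boston, 1992.

[7] A. Domínguez Corella and A. Villegas-Acuña, *The Brøndsted–Rockafellar theorem in geodesic spaces*, arXiv:2606.00283, 2026.

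[8] H. Hu, *Characterizations of local and global error bounds for convex inequalities in Banach spaces*, SIAM J. Optim., 18 (2007), pp. 309–321.

[9] M. M. Karkhaneei and N. Mahdavi-Amiri, *Nonconvex weak sharp minima on Riemannian manifolds*, J. Optim. Theory Appl., 183 (2019), pp. 85–104; numbering as in arXiv:1803.03943.

[10] C. Li, B. S. Mordukhovich, J. Wang, and J.-C. Yao, *Weak sharp minima on Riemannian manifolds*, SIAM J. Optim., 21 (2011), pp. 1523–1560.

[11] X. Li, S. Chen, Z. Deng, Q. Qu, Z. Zhu, and A. M.-C. So, *Weakly convex optimization over Stiefel manifold using Riemannian subgradient-type methods*, arXiv:1911.05047, 2019.

[12] A. Lytchak and A. Petrunin, *About every convex set in any generic Riemannian manifold*, J. Reine Angew. Math., 782 (2022), pp. 235–245; numbering as in arXiv:2103.15189.

[13] A. Petrunin, *Parallel transportation for Alexandrov space with curvature bounded below*, Geom. Funct. Anal., 8 (1998), pp. 123–148.

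[14] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[15] C. Udrişte, *Convex Functions and Optimization Methods on Riemannian Manifolds*, Kluwer Academic, Dordrecht, 1994.

[16] X. Y. Zheng and K. F. Ng, *Metric subregularity and constraint qualifications for convex generalized equations in Banach spaces*, SIAM J. Optim., 18 (2007), pp. 437–460.
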